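# Sparse Laplace inversion in log-concave families: stability at every Fisher separation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the recovery of a sparse measure from its normalised Laplace transform, for an arbitrary log-concave weight on $\mathbb R^d$. On measures with boundedly many spikes per Fisher cell, we show that the $L^1$ or $L^2$ norm of the data is equivalent to a norm of local moments. Hence separation in the Fisher metric, by any positive amount, is necessary and sufficient for the amplitudes to be stably determined. The constants depend on the dimension and the separation, but not on the weight, the domain or the number of spikes. We deduce optimal transport bounds for total variation minimisation. With $L^1$ data they hold for all signs. With $L^2$ data they hold for positive measures, and for all signs if the cumulative coherence is bounded or the separation is logarithmic in the sparsity. On a convex domain, the number of point samples needed to preserve the norm equivalence is of the order of its Fisher packing number.

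## I. INTRODUCTION

Let $\Lambda$ be a probability measure on $\mathbb R^d$ with a log-concave density $e^{-V}$, and set
$$A(x)=\log\int e^{\langle x,\omega\rangle}d\Lambda(\omega),\qquad \mathcal X=\{A<\infty\},\qquad f_x(\omega)=e^{\langle x,\omega\rangle-A(x)}.$$
The measures $P_x=f_x\Lambda$ form an exponential family. The set $\mathcal X$ is convex, and it is open because log-concave laws have exponential tails. Fix a compact $\mathcal X_0\subset\mathcal X$. The measures to be recovered belong to $\mathcal M(\mathcal X_0)$, the space of complex Radon measures on $\mathcal X_0$. For $q\in\{1,2\}$ define
$$\Phi_q\mu=\int f_x^{1/q}\,d\mu(x)\in L^q(\Lambda).$$
Thus $\Phi_1\mu$ is a mixture density, and $\Phi_2$ is the Laplace transform with unit-norm features $\varphi_x=f_x^{1/2}$.

The goal is to estimate $\mu_0=\sum_{j=1}^s a_j\delta_{x_j}$ from $y=\Phi_q\mu_0+w$, where $\|w\|_q\le\delta$. For $q=2$ and $q=1$ respectively, we use
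$$\min_{\mu\in\mathcal M(\mathcal X_0)}|\mu|(\mathcal X)+\frac1{2\lambda}\|\Phi_2\mu-y\|_2^2,\tag{1}$$
$$\min_{\mu\in\mathcal M(\mathcal X_0)}|\mu|(\mathcal X)\quad\text{subject to}\quad\|\Phi_1\mu-y\|_1\le\delta.\tag{2}$$

### A. Previous works and contributions

Following the Fourier theory of [4], Poon, Keriven and Peyré [1]–[3] proposed the Fisher metric as the right measure of separation for general operators. Their guarantees are sufficient conditions. They require an admissibility hypothesis, checked kernel by kernel, and a separation that grows with $s$. Their three examples have flat metrics, and the Laplace transform on the orthant needs a separation of order $d+\log(ds)$. Later work treats Gaussian mixtures with diagonal covariances, again with an $s$-dependent separation [6], and transfers certificates from one kernel to another [7].

This leaves open whether the Fisher geometry actually *determines* stability on a large class of operators. We show that it does for all log-concave exponential families, flat or curved. Our main result, Theorem 1, computes $\|\Phi_q\nu\|_q$ up to constants from Fisher-local moments of $\nu$, for locally sparse $\nu$ and with no hypothesis on the kernel. Theorems 2 and 3 give recovery bounds, and Theorem 4 treats finitely many samples.

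The closest precedents concern single models.

- For the exponential law on the half-line, the equivalence of separation and amplitude stability is the theorem of Gurariy and Matsaev on lacunary powers [8]. For the Gaussian and $q=2$ it follows from [9].
- Local sparsity conditions and the exponent in Corollary 1 are familiar from Fourier super-resolution [10]–[13].
- The comparisons of mixture distances with transport distances or moments in [14], [15] have constants that depend on the total number of components and on the parameter set.
- In one variable, sampling at Fisher-equispaced points is the exponential sampling of [16].

The main difficulty is that the kernel need not be summable over a separated set, so diagonal dominance is unavailable. We replace it by a Bessel inequality valid for every log-concave weight, and combine this with a local inversion formula whose error is a small multiple of the kernel. The Bessel inequality uses an analytic family of operators, in the spirit of [22]. We also use self-concordance [17], [18] and a Kergin-type interpolation [21]. The passage from certificates to error bounds adapts [3]–[5].

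## II. THE FISHER METRIC

The kernel of $\Phi_2$ is
$$K(x,x')=\int\varphi_x\varphi_{x'}\,d\Lambda=\exp\Big(A\big(\tfrac{x+x'}2\big)-\tfrac12A(x)-\tfrac12A(x')\Big).$$
The Fisher information is $H_x=\nabla^2A(x)=\operatorname{Cov}(P_x)$. The tensor $\nabla_1\nabla_2K(x,x)$ used in [1]–[3] equals $H_x/4$. We write $\|u\|_x=|H_x^{1/2}u|$, and $d_H$ for the geodesic distance. We also set
$$T_xy=H_x^{1/2}(y-x),\qquad E_x(r)=\{y:\|y-x\|_x<r\},$$
$$D(y,x)=A(y)-A(x)-\langle\nabla A(x),y-x\rangle .$$
A set is *$\Delta$-separated* if its distinct points satisfy $d_H\ge\Delta$. It is *$n$-regular* if every $E_x(1/4)$ contains at most $n$ of its points.

**Self-concordance.** A centred real log-concave variable satisfies $|\mathbb E\xi^3|\le2(\mathbb E\xi^2)^{3/2}$ [17, Lemma 2], so $A$ is self-concordant. Let $t=\|y-x\|_x$. By [18, §4.1], if $t<1$ then $y\in\mathcal X$ and
$$(1-t)\|u\|_x\le\|u\|_y\le\frac{\|u\|_x}{1-t},\qquad 0\le D(y,x)\le-t-\log(1-t).\tag{3}$$
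By the same reference, for all $x,y\in\mathcal X$,
$$\langle\nabla A(y)-\nabla A(x),y-x\rangle\ge t^2/(1+t).\tag{4}$$
Comparing lengths of paths by (3) gives
$$d_H(x,y)\ge\tfrac12\min(t,\tfrac12),\qquad d_H(y',y'')\le2\|y'-y''\|_x\quad\text{for }y',y''\in E_x(\tfrac12).\tag{5}$$
The function $u\mapsto e^{D(x+u,x)}$ is the moment generating function of $\omega-\nabla A(x)$ under $P_x$. So (3) also bounds the absolute moments and cumulants of order $l$ of $\langle u,\omega-\nabla A(x)\rangle$ by $C_l\|u\|_x^l$, with $C_l$ independent of $d$.

**Packing.** If $Z$ is $\Delta$-separated, each $E_y(1/2)$ meets at most $C(d,\Delta)$ of the ellipsoids $E_z(1/2)$, $z\in Z$. Indeed, when two of them meet, their norms agree within a factor $4$. The centres concerned therefore lie in a $\|\cdot\|_y$-ball of radius $5/2$, and are $\min(\Delta,1)/8$ apart in that norm. In particular, a $\Delta$-separated set is $n$-regular for some $n=n(d,\Delta)$.

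**Normalisation.** Put $\omega_z(\xi)=\nabla A(z)+H_z^{1/2}\xi$. Then
$$(f_x/f_z)(\omega_z(\xi))=\exp\big(\langle T_zx,\xi\rangle-D(x,z)\big).\tag{6}$$
Under $P_z$, the variable $\xi$ is log-concave and centred, with identity covariance. Such an *isotropic* density is at most $C_d$ everywhere, and at least $c_d>0$ on $\{|\xi|\le1/9\}$ [19, Theorem 5.14]. We fix $b=1/20$ and let $B_z=\omega_z(\{|\xi|<b\})$.

## III. RESULTS

Fix a smooth $\chi:\mathbb R^d\to[0,1]$, equal to $1$ on $\{|v|\le1/2\}$ and compactly supported in $\{|v|<1\}$. Let $Z$ be a maximal $\frac1{32}$-separated subset of $\mathcal X$. For $n\ge1$ and $z\in Z$, the local moments of $\nu$ are measured by
$$M_z(\nu)=\max_{|\gamma|\le2n}\Big|\int(T_zx)^\gamma\,\chi(4T_zx)\,d\nu(x)\Big| ,$$
where $\gamma$ is a multi-index.

**Theorem 1.** *Let $q\in\{1,2\}$. Assume that $\nu\in\mathcal M(\mathcal X_0)$ is nonnegative outside some $n$-regular set. Then*
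$$C^{-1}\|M(\nu)\|_{\ell^q(Z)}\le\|\Phi_q\nu\|_q\le C\|M(\nu)\|_{\ell^q(Z)},$$
*where $C$ depends only on $d$ and $n$.*

The hypothesis covers every complex measure on an $n$-regular set. It also covers the difference of an arbitrary nonnegative measure and such a measure.

**Corollary 1.** *If $X=\{x_j\}$ is $n$-regular and $\Delta$-separated, with $\Delta\le1$, then*
$$c(d,n)\,\Delta^{n-1}\|a\|_q\le\Big\|\Phi_q\sum_ja_j\delta_{x_j}\Big\|_q\le C(d,n)\|a\|_q .$$
*The exponent $n-1$ is optimal for every $\Lambda$. Conversely, if a set $X$ satisfies a lower bound $c\|a\|_q$ for all $a$, then it is $c$-separated.*

Taking $n=n(d,\Delta)$ shows that Fisher separation is necessary and sufficient for stability of the amplitudes.

For the recovery bounds, let $X=\{x_j\}_{j=1}^s$ be $\Delta$-separated. Put
$$r=\min(\Delta,1)/20,\qquad U_j=E_{x_j}(r/2),\qquad R(x)=\min(1,d_H(x,X))^2 .$$
We measure the errors in mass, position and spread by
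$$\mathcal E(\mu)=\sum_j|\mu(U_j)-a_j|+\sum_j\Big\|\int_{U_j}(x-x_j)\,d\mu\Big\|_{x_j}+\int R\,d|\mu| .$$
We also use the partial transport cost (cf. [3], [20])
$$\mathcal T^2(\mu,\mu')=\inf\big\{W_2(\tilde\mu,\tilde\mu')^2+|\mu-\tilde\mu|(\mathcal X)+|\mu'-\tilde\mu'|(\mathcal X)\big\}.$$
Here $\tilde\mu,\tilde\mu'\ge0$ have equal mass, and $W_2$ is the Wasserstein distance for $d_H$. Finally, the cumulative coherence of $X$ is
$$\kappa(X)=\sup_{x\in\mathcal X}\ \sum_j\ \sup_{y\in E_{x_j}(1/8)}K(y,x).$$

**Theorem 2.** *Let $q=2$, $\delta>0$ and $\lambda=\delta/\sqrt s$. Every solution $\hat\mu$ of (1) satisfies*
$$\mathcal E(\hat\mu)+\mathcal T^2(|\hat\mu|,|\mu_0|)\le C\sqrt s\,\delta$$
*in each of the following cases.*

*(i) $\mu_0\ge0$, and (1) is restricted to nonnegative measures. Here $\Delta>0$ is arbitrary and $C=C(d,\Delta)$.*

*(ii) The signs are arbitrary and $\kappa(X)\le\kappa$. Here $\Delta>0$ is arbitrary and $C=C(d,\Delta,\kappa)$. One may take $\kappa=C(d,\Delta)$ if $\Lambda$ is a product of one-dimensional laws, or if $\Lambda=\Lambda_0*\Lambda_0$ for any log-concave $\Lambda_0$.*

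*(iii) The signs are arbitrary and $\Delta\ge C_0\log(2s)$. Here $C_0$ and $C$ are absolute constants, independent of $d$.*

In (ii) the coherence has to be bounded, but not small. The convolution square plays the role of the Fejér-type weighting in [4]. For $L^1$ data no such condition is needed.

**Theorem 3.** *Let $q=1$, with arbitrary signs and any $\Delta>0$. Every solution $\hat\mu$ of (2) satisfies*
$$\mathcal E(\hat\mu)+\mathcal T^2(|\hat\mu|,|\mu_0|)\le C(d,\Delta)\,\delta .$$
*Moreover, if $\mu$ and $\mu_0$ are probability measures, each with $\Delta$-separated support, then*
$$c(d,\Delta)\,W_1(\mu,\mu_0)\le\|\Phi_1\mu-\Phi_1\mu_0\|_1\le2W_1(\mu,\mu_0),$$
*where $W_1$ is the Wasserstein distance for the metric $\min(d_H,1)$.*

Observing $m$ samples means replacing $L^q(\Lambda)$ by $L^q(\Lambda_m)$, where $\Lambda_m=\sum_{i=1}^m\pi_i\delta_{\omega_i}$ with $\pi_i>0$. The features and the metric are unchanged. Let $N$ be the largest size of a $\frac14$-separated subset of $\mathcal X_0$.

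**Theorem 4.** *In (a) and (b), $C$ depends on the same parameters as the constant of the result concerned, and one sample serves all the measures covered by that result.*

*(a) Theorem 1, and the error bounds for $\hat\mu$ in Theorems 2(i), 2(ii) and 3, each hold for some $\Lambda_m$ with $m\le CN$.*

*(b) Let $0<\rho<1$. The lower bound of Theorem 1 and the same error bounds hold with probability at least $1-\rho$ for $m\ge CN\log(2N/\rho)$ importance-weighted iid samples from a fixed mixture of the $P_z$.*

*(c) If $\mathcal X_0$ is convex and $B^{-1}\le\|\Phi_q\delta_x\|^q_{L^q(\Lambda_m)}\le B$ for all $x\in\mathcal X_0$, then $m\ge c(d)N/B^2$.*

So preserving the norms of single spikes already takes of order $N$ samples. This does not contradict the linear-in-$s$ bounds of [1]–[3], whose constants grow with the supremum of the features.

| $\Lambda$ | $\mathcal N(0,I)$ | $\prod_ie^{-\omega_i}$ on $\mathbb R_+^d$ | $\propto e^{-\operatorname{tr}\omega}$ on $p\times p$ matrices $\omega\succ0$ |
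|---|---|---|---|
| $\mathcal X$ | $\mathbb R^d$ | $t_i=1-x_i>0$ | $t=I-x\succ0$ |
| $K$ | $e^{-\Vert x-x'\Vert^2/8}$ | $\prod_i\frac{2\sqrt{t_it_i'}}{t_i+t_i'}$ | $\Big(\frac{\sqrt{\det t\det t'}}{\det((t+t')/2)}\Big)^{(p+1)/2}$ |
| $d_H^2$ | $\Vert x-x'\Vert^2$ | $\sum_i\log^2(t_i/t_i')$ | $\frac{p+1}2\Vert\log(t^{-1/2}t't^{-1/2})\Vert_F^2$ |
| Geometry | flat | flat | curved for $p\ge2$ |

**TABLE I.** Three log-concave families. The second is the Laplace model of [1]–[3].

**Limitations.** The constants that depend on $d$ involve a compactness argument and are not explicit. We do not claim that $\hat\mu$ has exactly $s$ spikes.

We also do not know whether the dependence on $\kappa$ in Theorem 2(ii) can be removed, and $\kappa$ can be unbounded. For $\Lambda$ uniform on the unit ball and $|x|=t$ large, $A(x)=t-\frac{d+1}2\log t+O(1)$, so $K(0,x)\asymp t^{-(d+1)/4}$. The tangential eigenvalues of $H_x$ are of order $1/t$, so the sphere $|x|=t$ carries of order $t^{(d-1)/2}$ separated points. Hence $\kappa$ is unbounded for $d\ge4$. Theorems 1, 2(i) and 3 apply nonetheless.

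## IV. PROOF OF THE NORM EQUIVALENCE

Fix an integer $k\ge2$. In this section constants depend only on $d$ and $k$, and on $\Delta$ when a $\Delta$-separated set is involved.

We define $C^k$ norms through the directional derivatives $\partial_u^l$ with $l\le k$ and $|u|\le1$. By polarisation, these are equivalent to the usual norms. Let $\|h\|_{k,x}$ be the $C^k$ norm of $h\circ T_x^{-1}$ on $\{|v|<1/8\}$.

### A. A Bessel inequality

Let $\bar\varphi_x$ be the Lebesgue average of $\varphi_y$ over $y\in E_x(1/2)$, so that $\|\bar\varphi_x\|_2\le1$. Put $\bar K(z,x)=\int\varphi_z\bar\varphi_x\,d\Lambda$.

**Lemma 1.** *Let $y\in E_x(1/8)$, $\|u\|_x\le1$, $\omega\in\mathbb R^d$ and $\ell=1+|\langle u,\omega-\nabla A(y)\rangle|$. Then, with derivatives taken in $y$,*
$$|\partial_u^lf_y^{1/q}(\omega)|\le C_l\,\ell^{\,l}f_y^{1/q}(\omega),\qquad \ell^{\,k}\varphi_y(\omega)\le C\bar\varphi_x(\omega).\tag{7}$$
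*The constant $C_l$ does not depend on $d$.*

*Proof.* The first derivative of $\log f_y(\omega)$ along $u$ is $\langle u,\omega-\nabla A(y)\rangle$. The higher ones are cumulants up to sign, hence bounded. This gives the first inequality.

For the second, write $\omega=\omega_x(\xi)$. By (3) and (6),
$$\ell\le C(1+|\xi|),\qquad \varphi_y(\omega)\le\varphi_x(\omega)e^{|\xi|/16}.$$
A fixed fraction of the points $y'\in E_x(1/2)$ satisfy $\langle T_xy',\xi\rangle\ge|\xi|/4$, and $D(y',x)\le1$ for all of them. Hence $\bar\varphi_x(\omega)\ge c\,\varphi_x(\omega)e^{|\xi|/8}$, and the claim follows. ∎

**Lemma 2.** *If $Y\subset\mathcal X$ is $\Delta$-separated, then $\|\sum_{z\in Y}a_z\bar\varphi_z\|_2\le C\|a\|_2$. Equivalently, $\sum_{z\in Y}|\int g\bar\varphi_z\,d\Lambda|^2\le C\|g\|_2^2$.*

*Proof.* Let $V^*$ be the Legendre transform of $V$. The supremum of the Lebesgue density of $P_x$ is $e^{V^*(x)-A(x)}$. The bound on isotropic densities therefore gives
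$$e^{V^*(x)-A(x)}\le C(\det H_x)^{-1/2}.\tag{8}$$
Consider the Fenchel gap
$$G(x,\omega)=V(\omega)+V^*(x)-\langle x,\omega\rangle\ge0 .$$
Take bounded functions $g$ and $h$, compactly supported in the interior of $\{V<\infty\}$ and in $\mathcal X$ respectively, and set
$$J(\zeta)=\iint e^{-\zeta G(x,\omega)}g(\omega)h(x)\,d\omega\,dx .$$
This function is entire. It is bounded on $\operatorname{Re}\zeta\ge0$ because $G\ge0$.

For $\zeta=i\tau$, the factors $e^{-i\tau V}$ and $e^{-i\tau V^*}$ have modulus one, and what remains is a Fourier kernel. Plancherel's theorem gives
$$|\zeta^{d/2}J(\zeta)|\le(2\pi)^{d/2}\|g\|_{L^2(d\omega)}\|h\|_{L^2(dx)}$$
on the imaginary axis. Since $\zeta^{d/2}J(\zeta)$ grows at most polynomially, the Phragmén–Lindelöf principle extends this bound to the right half-plane. Take $\zeta=1/2$ and use monotone convergence. The kernel $e^{-G/2}$ then maps $L^2(d\omega)$ to $L^2(\mathcal X,dx)$ with norm at most $(4\pi)^{d/2}$.

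Now $\varphi_xe^{-V/2}=e^{-G/2}e^{(V^*(x)-A(x))/2}$. Let $d\mathrm{vol}=\sqrt{\det H_x}\,dx$. For $g\in L^2(\Lambda)$, apply the operator bound to $|g|e^{-V/2}$ and use (8):
$$\int_{\mathcal X}\Big|\int g\varphi_x\,d\Lambda\Big|^2d\mathrm{vol}(x)\le C\|g\|_2^2 .$$
By duality, $\|\int\varphi_xh(x)\,d\mathrm{vol}(x)\|_2\le C\|h\|_{L^2(\mathrm{vol})}$.

By (3), the sum $\sum a_z\bar\varphi_z$ has this form with $|h|\le C\sum|a_z|\mathbf 1_{E_z(1/2)}$, and $\mathrm{vol}(E_z(1/2))\le C$. The packing property gives $\|h\|_{L^2(\mathrm{vol})}\le C\|a\|_2$. ∎

Since $\varphi_z\le C\bar\varphi_z$, Lemma 2 shows that the matrix $(\bar K(z,z'))_{z,z'\in Z}$ is bounded on $\ell^2(Z)$, and that
$$\sup_{x\in\mathcal X}\sum_{z\in Z}\bar K(z,x)^2\le C.\tag{9}$$
Thus, for both values of $q$,
$$\big(\bar K(z,z')^{2/q}\big)_{z,z'\in Z}\ \text{ is bounded on }\ell^q(Z).\tag{10}$$

### B. Local inversion

Let $\mathcal B$ be the Banach space of $F\in C^k(\mathbb R^d)$ such that $e^{-b|v|/q}\partial^\gamma F(v)\to0$ at infinity for $|\gamma|\le k$. Its norm is the largest supremum of these functions. This space does not depend on $\Lambda$. For $z\in\mathcal X$ put
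$$F_z(x)=F(T_zx)\,e^{-D(x,z)/q}.$$

**Lemma 3.** *For all $x,z\in\mathcal X$, we have $\|F_z\|_{k,x}\le C\|F\|_{\mathcal B}\,\bar K(z,x)^{2/q}$.*

*Proof.* By the change of variables (6), we may assume that $z=0$ and that $\Lambda$ is isotropic. Then $F_z(y)=F(y)f_y^{1/q}(0)$.

Let $y\in E_x(1/8)$, $\|u\|_x\le1$ and $l\le k$. Leibniz's rule and (7) at $\omega=0$ give
$$|\partial_u^lF_z(y)|\le C\|F\|_{\mathcal B}\,\Gamma^{2/q},\qquad \Gamma=\big(1+|u|+|\langle u,\nabla A(y)\rangle|\big)^ke^{(b|y|-A(y))/2}.$$
Let $B'$ be the ball of radius $b/2$ centred at $\frac{3b}2\,y/|y|$, with any direction if $y=0$. On $B'$ the density of $\Lambda$ is at least $c_d$, and $\langle y,\omega\rangle\ge b|y|$. By equivalence of norms on affine functions,
$$\int_{B'}\big(1+|\langle u,\omega\rangle-\langle u,\nabla A(y)\rangle|\big)^kd\omega\ge c\big(1+|u|+|\langle u,\nabla A(y)\rangle|\big)^k .$$
Hence, by (7),
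$$\Gamma\le C\int\ell^{\,k}\varphi_y\,d\Lambda\le C\int\bar\varphi_x\,d\Lambda=C\bar K(0,x).\qquad∎$$

**Lemma 4.** *For every $\varepsilon>0$ there is $C_\varepsilon=C(d,k,\varepsilon)$ with the following property. Let $\psi$ be compactly supported in $E_z(1/4)$, with $\|\psi\circ T_z^{-1}\|_{C^{k+1}}\le1$, and let $\nu\in\mathcal M(\mathcal X_0)$. Then there is $e\in C^k(\mathcal X)$ such that*
$$\Big|\int(\psi-e)\,d\nu\Big|\le C_\varepsilon\|\mathbf 1_{B_z}\Phi_q\nu\|_q,\qquad \|e\|_{k,x}\le\varepsilon\,\bar K(z,x)^{2/q}\quad\text{for all }x\in\mathcal X.$$

*Proof.* Let $F^\xi(v)=e^{\langle v,\xi\rangle/q}$. The map $\xi\mapsto F^\xi$ is holomorphic from $\{\xi\in\mathbb C^d:|\operatorname{Re}\xi|<b\}$ to $\mathcal B$.

We begin with a classical density argument. A bounded functional on $\mathcal B$ that annihilates $F^\xi$ for all real $|\xi|<b$ also does so for imaginary $\xi$, by analytic continuation. By Fourier inversion it then annihilates $C_c^\infty$, which is dense in $\mathcal B$. So the $F^\xi$ with real $|\xi|<b$ span a dense subspace.

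We have $\psi=F_z$ for $F=(\psi\,e^{D(\cdot,z)/q})\circ T_z^{-1}$. As $\Lambda$, $z$ and $\psi$ vary, these functions $F$ are supported in a fixed ball. They are bounded in $C^{k+1}$, by (3) and the cumulant bounds. By Arzelà–Ascoli they form a relatively compact subset of $\mathcal B$.

Given $\varepsilon'>0$, approximate the elements of a finite net of this subset. We obtain a finite set $S\subset\{|\xi|<b\}$ and a constant $C'$ such that every such $F$ has coefficients with
$$\Big\|F-\sum_{\xi\in S}c_\xi F^{\xi}\Big\|_{\mathcal B}\le\varepsilon',\qquad\sum_{\xi\in S}|c_\xi|\le C'.$$
By continuity there is $\tau>0$ for which the error stays below $2\varepsilon'$ when each $\xi$ is replaced by any $\xi'$ with $|\xi'-\xi|\le\tau$. We also take $\tau$ small enough that $|\xi'|<b$. The set $S$ and the numbers $C'$ and $\tau$ depend only on $d,k,q,\varepsilon'$.

Put $e=(F-\sum c_\xi F^{\xi'})_z$. Lemma 3 gives the required bound on $e$, once $\varepsilon'$ is a small multiple of $\varepsilon$. By (6),
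$$\int(F^{\xi'})_z\,d\nu=\big(f_z^{-1/q}\,\Phi_q\nu\big)(\omega_z(\xi')).\tag{11}$$
Choose each $\xi'$ to minimise the modulus of (11). The set $B_{z,\xi}=\omega_z(\{|\xi'-\xi|\le\tau\})$ lies in $B_z$, and the lower bound on isotropic densities gives
$$\int_{B_{z,\xi}}f_z\,d\Lambda\ge c_\varepsilon .\tag{12}$$
So the $q$-th power of the minimum is at most $c_\varepsilon^{-1}\int_{B_z}|\Phi_q\nu|^qd\Lambda$. Summing over $S$ completes the proof. ∎

The sets $B_z$, $z\in Z$, have bounded overlap. Indeed, suppose $B_z\cap B_{z'}\ne\emptyset$, and let $t=\max(\|z-z'\|_z,\|z-z'\|_{z'})$. Then (4) gives $t^2/(1+t)\le2bt$, so $t\le1/9$ and the packing property applies. Therefore
$$\sum_{z\in Z}\|\mathbf 1_{B_z}g\|_q^q\le C\|g\|_q^q .\tag{13}$$

### C. Proof of Theorem 1

Take $k=2n$ and define
$$\alpha_z=\sup\Big\{\Big|\int\psi\,d\nu\Big|:\ \psi\in C_c^k(E_z(1/8)),\ \|\psi\|_{k,z}\le1\Big\}.$$
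Only finitely many $\alpha_z$ and $M_z$ are nonzero.

By (5), the ellipsoids $E_z(1/16)$, $z\in Z$, cover $\mathcal X$. Hence
$$\theta_z=\chi(8T_z\cdot)\Big/\sum_{z'\in Z}\chi(8T_{z'}\cdot)$$
is a partition of unity, and $\|\theta_z\|_{k,z}\le C$ by (3) and packing. It follows that
$$\Big|\int h\,d\nu\Big|\le C\sum_{z}\|h\|_{k,z}\,\alpha_z\qquad\text{for }h\in C^k(\mathcal X).\tag{14}$$

*Step 1: $\alpha_z\le CM_z$.* Work in the coordinates $v=T_zx$. Let $v_1,\dots,v_n$ be points of $\{|v|<1/4\}$ that include all points of the $n$-regular set in that ball. Put $W(v)=\prod_i|v-v_i|^2$.

For $\psi$ as in the definition of $\alpha_z$, there is a polynomial $Q$ of degree less than $2n$, with bounded coefficients, such that $|\psi-Q|\le CW$ on the ball. To construct it, write
$$\psi(v)=\psi(v_1)+\sum_l(v-v_1)_l\,\psi_l(v),\qquad\psi_l(v)=\int_0^1\partial_l\psi\big(v_1+t(v-v_1)\big)dt .$$
The $\psi_l$ are bounded in $C^{k-1}$. Repeat the expansion on them, and continue until each node has been used twice.

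With $\chi_z=\chi(4T_z\cdot)$ we have $\psi=\chi_z\psi$, so
$$\Big|\int\psi\,d\nu\Big|\le\Big|\int\chi_zQ\,d\nu\Big|+C\int\chi_zW\,d|\nu| .$$
The measure $\nu$ is nonnegative where $\chi_zW\ne0$, so $|\nu|$ may be replaced by $\nu$ in the last integral. Both terms are then at most $CM_z$.

*Step 2: upper bound.* By (7) and (14), $|\Phi_q\nu|\le C\sum_z\alpha_z\bar\varphi_z^{2/q}$ pointwise. Use Lemma 2 if $q=2$, and $\|\bar\varphi_z^2\|_1\le1$ if $q=1$. This gives
$$\|\Phi_q\nu\|_q\le C\|\alpha\|_q\le C\|M\|_q .$$

*Step 3: lower bound.* Apply Lemma 4 to the functions $(T_z\cdot)^\gamma\chi_z$, and estimate $\int e\,d\nu$ by (14):
$$M_z\le C_\varepsilon\|\mathbf 1_{B_z}\Phi_q\nu\|_q+C\varepsilon\sum_{z'}\bar K(z,z')^{2/q}\alpha_{z'} .$$
By (10), (13) and Step 1,
$$\|M\|_q\le C_\varepsilon\|\Phi_q\nu\|_q+C\varepsilon\|M\|_q,$$
where $C$ does not depend on $\varepsilon$. Taking $\varepsilon=1/(2C)$ finishes the proof. ∎

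### D. Proof of Corollary 1

We have $M_z\le\sum_{x_j\in E_z(1/4)}|a_j|$. Each such sum has at most $n$ terms, and each $j$ occurs for boundedly many $z$. This gives the upper bound.

For each $j$ choose $z_j\in Z$ with $d_H(x_j,z_j)<1/32$. By (5),
$$x_j\in E_{z_j}(1/16)\quad\text{and}\quad z_j\in E_{x_j}(1/16).$$
In particular, the map $j\mapsto z_j$ is at most $n$-to-one. Let $v_i=T_{z_j}x_i$ for the spikes in $E_{z_j}(1/4)$. These points are $\Delta/2$ apart. The polynomial
$$\prod_{i\ne j}\frac{\langle v-v_i,v_j-v_i\rangle}{|v_j-v_i|^2}$$
equals $1$ at $v_j$, vanishes at the other $v_i$, and has coefficients at most $C\Delta^{1-n}$. Hence $|a_j|\le C\Delta^{1-n}M_{z_j}$, which gives the lower bound.

For optimality, take $\|u\|_x=1$ and $\Delta$ small. Place the coefficients of the $(n-1)$-th finite difference at the points $x+3i\Delta u$, $0\le i<n$. These points are $\Delta$-separated, and (7) bounds the norm of the data by $C\Delta^{n-1}$.

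Finally, $\|\partial_uf_x^{1/q}\|_q\le\|u\|_x$. Integrating along paths gives
$$\|f_x^{1/q}-f_{x'}^{1/q}\|_q\le d_H(x,x'),\tag{15}$$
which proves the converse. ∎

## V. PROOF OF THE RECOVERY BOUNDS

Write $\nu=\mu-\mu_0$ and $\Theta=|\mu|(\mathcal X)-|\mu_0|(\mathcal X)$. In each case we shall prove
$$c\,\mathcal E(\mu)\le\Theta+Cs^{1-1/q}\|\Phi_q\nu\|_q\tag{16}$$
for all $\mu\in\mathcal M(\mathcal X_0)$, or for all $\mu\ge0$ in Theorem 2(i).

### A. Approximate certificates

In this subsection no constant depends on $d$. By (5),
$$R(x)\ge\tfrac14\|x-x_j\|_{x_j}^2\ \text{ on }U_j,\qquad R\ge r^2/16\ \text{ outside }\textstyle\bigcup_jU_j .$$
Let $e$ be a Borel function with $|e|\le\varepsilon$ everywhere and $\|e\|_{2,x_j}\le\varepsilon$ for all $j$. A first-order Taylor expansion on each $U_j$ gives
$$\Big|\int e\,d\nu\Big|\le C(r)\,\varepsilon\,\mathcal E(\mu).\tag{17}$$

Choose affine functions $L_j(x)=t_j+\langle u_j,H_{x_j}(x-x_j)\rangle$, with complex coefficients satisfying $|t_j|\le1$ and $\|u_j\|_{x_j}\le1$, such that
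$$\sum_j\int_{U_j}L_j\,d\nu=\mathcal E(\mu)-\int R\,d|\mu| .$$
Let $\sigma_j=\overline{a_j}/|a_j|$. Suppose that two Borel functions $\psi,\psi'$ satisfy
$$\psi(x_j)=\sigma_j,\qquad|\psi|\le1-c_1R,\qquad\Big|\psi'-\sum_j\mathbf 1_{U_j}L_j\Big|\le C_1R .\tag{18}$$
The first two conditions give
$$c_1\int R\,d|\mu|\le\Theta+\Big|\int\psi\,d\nu\Big| ,$$
and the third gives
$$\mathcal E(\mu)\le\Big|\int\psi'\,d\nu\Big|+(1+C_1)\int R\,d|\mu| .$$
With $c=\min(1,c_1/(1+C_1))$, we obtain
$$c\,\mathcal E(\mu)\le\Theta+\Big|\int\psi\,d\nu\Big|+\Big|\int\psi'\,d\nu\Big| .\tag{19}$$

### B. Arbitrary separation

Here constants depend on $d$ and $\Delta$. Take $\psi=\sum_j\psi_j$ and $\psi'=\sum_j\psi_j'$, where
$$\psi_j(x)=\sigma_j\big(1-\|x-x_j\|_{x_j}^2\big)\chi(T_{x_j}x/r),\qquad\psi_j'(x)=L_j(x)\,\chi(T_{x_j}x/r).$$
The ellipsoids $E_{x_j}(r)$ are disjoint, and (18) holds with $c_1=1/4$.

Let $z_j$ be as in Section IV-D. Both $\psi_j$ and $\psi_j'$ are compactly supported in $E_{z_j}(1/8)$, and their derivatives of each fixed order are bounded in the coordinates $T_{z_j}$. We estimate $\int\psi\,d\nu$; the argument for $\psi'$ is identical.

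In Theorem 2(i), $\nu$ is nonnegative outside $X$, which is $n(d,\Delta)$-regular. Theorem 1 and Step 1 of its proof give
$$\Big|\int\psi\,d\nu\Big|\le C\sum_j\alpha_{z_j}\le C\sqrt s\,\|\alpha\|_2\le C\sqrt s\,\|\Phi_2\nu\|_2 .$$
With (19), this proves (16).

For Theorems 2(ii) and 3, apply Lemma 4 with $k=2$ to each $\psi_j$ at the point $z_j$. Let $e$ be the sum of the resulting error functions. Then
$$\sup_x\|e\|_{2,x}\le C\varepsilon\sup_x\sum_j\bar K(z_j,x)^{2/q}\le C\varepsilon\kappa_q .$$
Here $\kappa_1=C$ by (9). Also $\kappa_2=\kappa$, because $\bar K(z_j,x)$ is the average of $K(z_j,\cdot)$ over $E_x(1/2)$. By (13), Hölder's inequality and (17),
$$\Big|\int\psi\,d\nu\Big|\le C_\varepsilon s^{1-1/q}\|\Phi_q\nu\|_q+C\varepsilon\kappa_q\,\mathcal E(\mu).$$
For small $\varepsilon$, the last term is absorbed in (19). This proves (16).

### C. Decay of the kernel

**Lemma 5.** *Let $h(t)=t-1+e^{-t}$. Then $K(x,y)\le e^{-h(d_H(x,y)/2)}$. In particular, for an absolute $c>0$,*
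$$K\le e^{1-d_H/2},\qquad K\le1-c\min(1,d_H)^2 .$$

*Proof.* Let $\sigma(t)=\|y-x\|_{x+t(y-x)}$ and $L(t)=\int_0^t\sigma$. Taylor's formula gives
$$-\log K(x,y)=\tfrac12\int_0^1\min(t,1-t)\,\sigma(t)^2dt .$$
By self-concordance $|\sigma'|\le\sigma^2$, so $\sigma e^L$ is nondecreasing. Integrating it over $[0,t]$ yields $t\sigma(t)\ge1-e^{-L(t)}$. Hence
$$\int_0^{1/2}t\,\sigma(t)^2dt\ge h(L(1/2)).$$
The same argument applies from the other endpoint. Since $h$ is convex and increasing on $[0,\infty)$,
$$-\log K\ge h(L(1)/2)\ge h(d_H/2).\qquad∎$$

We can now check the two examples in Theorem 2(ii).

If $\Lambda$ is a product of one-dimensional laws, arclength in each coordinate identifies $(\mathcal X,d_H)$ with a Euclidean box. The bound $e^{1-d_H/2}$ is then uniformly summable over $\Delta$-separated sets.

If $\Lambda=\Lambda_0*\Lambda_0$, its metric tensor is twice that of $\Lambda_0$, and its kernel is the square of the kernel $K_0$ of $\Lambda_0$. Let $\varphi^0$ denote the features of $\Lambda_0$. For $y\in E_{x_j}(1/8)$, (7) gives $K_0(y,x)\le C\int\bar\varphi^0_{x_j}\varphi^0_x\,d\Lambda_0$. Lemma 2 for $\Lambda_0$ bounds the sum of the squares by $C(d,\Delta)$.

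### D. Logarithmic separation

In Theorem 2(iii), take $C_0\ge8$. Then $r=1/20$ and $\varepsilon:=se^{-\Delta/8}\le2^{-C_0/8}$. All constants in this subsection are absolute.

For $|t_j|\le1$ and $\|u_j\|_{x_j}\le1$, define
$$g_j=\big(t_j+2\langle u_j,\omega-\nabla A(x_j)\rangle\big)\varphi_{x_j},\qquad\eta_j(x)=\int g_j\varphi_x\,d\Lambda .$$
The first-order Taylor polynomial of $\eta_j$ at $x_j$ is $t_j+\langle u_j,H_{x_j}(x-x_j)\rangle$.

For any functions $p,p'$, two applications of Cauchy–Schwarz give
$$\int|pp'|\varphi_x\varphi_{x'}\,d\Lambda\le K(x,x')^{1/2}\|p\|_{L^4(P_x)}\|p'\|_{L^4(P_{x'})} .$$
Combine this with the first inequality of (7) and the moment bounds of Section II. For $l\le2$ and $\|u\|_x\le1$, we obtain
$$|\partial_u^l\eta_j(x)|\le CK(x_j,x)^{1/2},\qquad\int|g_ig_j|\,d\Lambda\le CK(x_i,x_j)^{1/2}.\tag{20}$$
By Lemma 5, $\|\sum_jg_j\|_2\le C\sqrt s$.

Let $\Psi$ equal $\eta_j$ on the Voronoi cell of $x_j$, with ties broken by index. On that cell, every other spike is at distance at least $\Delta/2$. By (20) and Lemma 5, the function $e=\sum_j\eta_j-\Psi$ satisfies the hypotheses of (17) with $C\varepsilon$ in place of $\varepsilon$. Since $\int\sum_j\eta_j\,d\nu=\int(\sum_jg_j)\,\Phi_2\nu\,d\Lambda$, we get
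$$\Big|\int\Psi\,d\nu\Big|\le C\sqrt s\,\|\Phi_2\nu\|_2+C\varepsilon\,\mathcal E(\mu).$$

Let $\psi$ be the function $\Psi$ obtained from $(t_j,u_j)=(\sigma_j,0)$. Let $\psi'$ be the one obtained from the coefficients of $L_j$. They satisfy (18), by Lemma 5 and by (20) respectively. For large $C_0$, (19) now gives (16).

### E. Conclusion of Theorems 2 and 3

For a solution of (1), let $t=\|\Phi_2\hat\mu-y\|_2$. Comparison with $\mu_0$ gives $\Theta\le\sqrt s\,(\delta^2-t^2)/(2\delta)$. By (16),
$$c\,\mathcal E(\hat\mu)\le\sqrt s\Big(\frac{\delta^2-t^2}{2\delta}+C(t+\delta)\Big)\le C'\sqrt s\,\delta .$$
For a solution of (2), we have $\Theta\le0$ and $\|\Phi_1\nu\|_1\le2\delta$. So $\mathcal E(\hat\mu)\le C\delta$.

To bound $\mathcal T^2$, move the mass of $|\hat\mu|$ in each $U_j$ to $x_j$, and discard the rest. This costs at most $C(r)\int R\,d|\hat\mu|$. Adjusting the masses at the spikes costs
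$$\sum_j\big||\hat\mu|(U_j)-|a_j|\big|\le\Theta+2\sum_j\big(|a_j|-|\hat\mu|(U_j)\big)_+\le\Theta+2\mathcal E(\hat\mu).$$
This proves all the error bounds.

It remains to prove the last assertion of Theorem 3. There $\Theta=0$, so (16) gives $\mathcal E(\mu)\le C\|\Phi_1\nu\|_1$. Each $U_j$ contains at most one atom of $\mu$, hence
$$\int_{U_j}d_H(x,x_j)\,d\mu\le2\Big\|\int_{U_j}(x-x_j)\,d\mu\Big\|_{x_j}.$$
Let $g$ be $1$-Lipschitz for $\min(d_H,1)$. After subtracting a constant, we may assume $|g|\le1$. Replacing $g$ by $g(x_j)$ on $U_j$ and by $0$ elsewhere shows that $|\int g\,d\nu|\le C\mathcal E(\mu)$. Kantorovich duality gives the lower bound.

The upper bound follows from (15), which gives $\|f_x-f_{x'}\|_1\le2\min(d_H(x,x'),1)$. ∎

## VI. PROOF OF THE SAMPLING BOUNDS

Let $Z_0$ consist of the $z\in Z$ for which $E_z(1/4)$ meets $\mathcal X_0$. The ellipsoids $E_y(1/2)$ centred on a largest $\frac14$-separated subset of $\mathcal X_0$ cover $\mathcal X_0$. By packing, $|Z_0|\le CN$.

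The proofs above need Lemma 4 only at points of $Z_0$. In the lower bound of Theorem 1 and in Section V-B, the measure that defines the data norm enters only through (12) and (13). Inequality (13) holds for every measure. It therefore suffices to verify (12) for $\Lambda_m$, for all $z\in Z_0$ and $\xi\in S$.

*(a)* Take
$$\Lambda_m=\sum_{z\in Z_0}\sum_{\xi\in S}\frac{\delta_{\omega_z(\xi)}}{f_z(\omega_z(\xi))}.$$
Then $m\le|S||Z_0|\le CN$, and (12) holds with constant $1$.

For the upper bound of Theorem 1, combine (11), (14) and Lemma 3:
$$\big|f_z^{-1/q}\Phi_q\nu\big|(\omega_z(\xi))\le C\sum_{z'}\bar K(z,z')^{2/q}\alpha_{z'} .$$
Now apply (10) and Step 1.

*(b)* Let $\bar f=|Z_0|^{-1}\sum_{z\in Z_0}f_z$. Draw the $\omega_i$ independently from $\bar f\Lambda$, and set $\pi_i=1/(m\bar f(\omega_i))$.

By (12), each $B_{z,\xi}$ has probability at least $c/|Z_0|$. By Chernoff's inequality and a union bound, with probability at least $1-\rho$ each of these sets receives at least $cm/(2|Z_0|)$ samples.

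On $B_z$, (6) and Lemma 3 with $q=1$ give $f_{z'}/f_z\le C\bar K(z,z')^2$. The sum of these bounds over $z'$ is at most $C$, by Lemma 2. So $f_z/\bar f\ge c|Z_0|$ on $B_z$, and (12) follows for $\Lambda_m$.

*(c)* Let $y_i$ maximise $x\mapsto f_x(\omega_i)$ over $\mathcal X_0$. For $x\in\mathcal X_0$, the midpoint of $x$ and $y_i$ also lies in $\mathcal X_0$. Hence, at the point $\omega_i$,
$$\sqrt{f_xf_{y_i}}=K(x,y_i)\,f_{(x+y_i)/2}\le K(x,y_i)\,f_{y_i}.$$
Since $\pi_if_{y_i}(\omega_i)\le B$, this gives $\pi_if_x(\omega_i)\le B\,K(x,y_i)^2$.

Sum over $i$ and over a $\frac14$-separated set $Y\subset\mathcal X_0$ of size $N$. By Lemma 2,
$$N/B\le\sum_{x\in Y}\sum_{i=1}^m\pi_if_x(\omega_i)\le B\sum_{i=1}^m\sum_{x\in Y}K(x,y_i)^2\le CBm .\qquad∎$$

## REFERENCES

[1] C. Poon, N. Keriven, and G. Peyré, extended abstract on compressed sensing off-the-grid under the Fisher metric, summarising [2], [3].

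[2] C. Poon, N. Keriven, and G. Peyré, "Support localization and the Fisher metric for off-the-grid sparse regularization," *AISTATS*, 2019. arXiv:1810.03340.

[3] C. Poon, N. Keriven, and G. Peyré, "The geometry of off-the-grid compressed sensing," *Found. Comput. Math.*, vol. 23, 2023.

[4] E. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[5] J.-M. Azaïs, Y. De Castro, and F. Gamboa, "Spike detection from inaccurate samplings," *Appl. Comput. Harmon. Anal.*, vol. 38, 2015.

[6] R. Giard, Y. De Castro, and C. Marteau, "Gaussian mixture model with unknown diagonal covariances via continuous sparse regularization," arXiv:2509.12889.

[7] Y. De Castro, R. Gribonval, and N. Jouvin, "Effective regions and kernels in continuous sparse regularisation, with application to sketched mixtures," preprint, 2025.

[8] V. Gurariy and V. Matsaev, "Lacunary power sequences in the spaces $C$ and $L_p$," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 30, 1966.

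[9] F. Narcowich and J. Ward, "Norms of inverses and condition numbers for matrices associated with scattered data," *J. Approx. Theory*, vol. 64, 1991.

[10] D. Donoho, "Superresolution via sparsity constraints," *SIAM J. Math. Anal.*, vol. 23, 1992.

[11] V. Morgenshtern and E. Candès, "Super-resolution of positive sources: the discrete setup," *SIAM J. Imaging Sci.*, vol. 9, 2016.

[12] W. Li and W. Liao, "Stable super-resolution limit and smallest singular value of restricted Fourier matrices," *Appl. Comput. Harmon. Anal.*, vol. 51, 2021.

[13] N. Diab and D. Batenkov, "Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem," arXiv:2610.24670.

[14] P. Heinrich and J. Kahn, "Strong identifiability and optimal minimax rates for finite mixture estimation," *Ann. Statist.*, vol. 46, 2018.

[15] N. Doss, Y. Wu, P. Yang, and H. Zhou, "Optimal estimation of high-dimensional Gaussian location mixtures," *Ann. Statist.*, vol. 51, 2023.

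[16] N. Ostrowsky, D. Sornette, P. Parker, and E. Pike, "Exponential sampling method for light scattering polydispersity analysis," *Optica Acta*, vol. 28, 1981.

[17] S. Bubeck and R. Eldan, "The entropic barrier: a simple and optimal universal self-concordant barrier," *COLT*, 2015. arXiv:1412.1587.

[18] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[19] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, 2007.

[20] B. Piccoli and F. Rossi, "Generalized Wasserstein distance and its application to transport equations with source," *Arch. Ration. Mech. Anal.*, vol. 211, 2014.

[21] P. Kergin, "A natural interpolation of $C^K$ functions," *J. Approx. Theory*, vol. 29, 1980.

[22] E. Stein, "Interpolation of linear operators," *Trans. Amer. Math. Soc.*, vol. 83, 1956.
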